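# EMPIRICAL ESTIMATES IN STOCHASTIC OPTIMIZATION VIA DYADIC ROUNDING

Claude

*Autonomous unpublished manuscript*

Consider a stochastic program with a compact feasible set and a continuous objective that is uniformly Lipschitz in an $s$-dimensional random vector. Suppose that the marginal densities have Pareto-type bounds of order $\alpha$. A theorem of Kaňková (2010) states that, for independent samples, the error of the empirical optimal value is $o(N^{-\beta})$ in probability whenever $0<\beta<1/2-1/\alpha$. We give a short elementary proof for $0<\beta<\min\{1/2,\,1/s,\,1-1/\alpha\}$. It uses one telescoping sum, the variance of a binomial variable and Hölder's inequality. Individual probabilistic constraints are included under the original regularity assumptions. The cases left out, in which $s\ge3$ and $\beta\ge1/s$, are shown to be false. They become true if the objective also satisfies a Hölder condition in the decision.

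*Keywords:* stochastic programming, empirical estimates, convergence rate, heavy tails, Wasserstein metric, dyadic rounding, empirical quantiles

*Classification:* 90C15

## 1. INTRODUCTION

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector on $(\Omega,\mathcal S,P)$ with distribution function $F$, marginals $F_i$ and law $P_F$. Throughout, $X\subset\mathbb R^n$ is nonempty and compact. For an objective $g_0:X\times\mathbb R^s\to\mathbb R$, a distribution function $G$ and a set $Y\subset X$, consider the problem:

Find
$$\varphi(G,Y)=\inf\{\mathrm E_G\,g_0(x,\xi)\mid x\in Y\}. \tag{1.1}$$

The set $Y$ will be either $X$ or the set given by individual probabilistic constraints,
$$X_G=\bigcap_{i=1}^s\{x\in X: g_i(x)\le k_{G_i}(\delta_i)\},\qquad k_{G_i}(\delta_i)=\sup\{v: P_{G_i}([v,\infty))\ge\delta_i\}. \tag{1.2}$$
Here $g_1,\dots,g_s$ are continuous and $\delta_i\in(0,1)$.

An empirical estimate of the optimal value is obtained by substituting for $F$ the empirical distribution function $F^N$ of a sample $\xi^1,\dots,\xi^N$. Its convergence rate under heavy tails was studied by Kaňková [8], and later in [7, 9]. The main theorem of [8] is the following. The assumptions A.1–A.6 are listed in Section 2.

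**Assertion 1.1.** (Kaňková [8, Theorem 3.3]) Let $t>0$, let A.1–A.3 hold, and let $g_0$ be uniformly continuous. Suppose that, for some $C,T>0$ and $\alpha_i>1$, the marginal densities satisfy
$$f_i(v)\le C\alpha_i|v|^{-\alpha_i-1}\quad\text{for } |v|>T,\quad i=1,\dots,s, \tag{1.3}$$
and that $\beta,\gamma_i>0$ satisfy
$$\gamma_i>\frac1{\alpha_i},\qquad \frac{\gamma_i}{\beta}>\frac1{\alpha_i-1},\qquad \gamma_i+\beta<\frac12,\qquad i=1,\dots,s. \tag{1.4}$$
Then, as $N\to\infty$,
$$P\{N^\beta|\varphi(F^N,X)-\varphi(F,X)|>t\}\to0. \tag{1.5}$$
If A.4–A.6 hold as well, then
$$P\{N^\beta|\varphi(F^N,X_{F^N})-\varphi(F,X_F)|>t\}\to0. \tag{1.6}$$

**Remarks.**

1. Write $\alpha=\min_i\alpha_i$. Numbers $\gamma_i$ satisfying (1.4) exist exactly when $\beta<1/2-1/\alpha$, because the middle inequality follows from the other two. In particular, (1.4) forces $\alpha>2$.

2. The proof in [8] bounds $|\varphi(F,X)-\varphi(G,X)|$ by a multiple of $\sum_i\int|F_i-G_i|$; see [8, Proposition 2.1]. This bound fails for $s\ge2$. Take $g_0(x,z)=|z_1-z_2|$ and the uniform laws on $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$. The marginals agree, but the optimal values are $0$ and $1$.

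The error affects the statement too: **Assertion 1.1 is true for $\beta<1/s$ and false for every admissible $\beta\ge1/s$.** It therefore cannot be proved exactly as printed. Theorem 3.1 proves it, with no added assumption, for all parameters for which it is true. This includes the entire assertion for $s\le2$. Theorem 3.2 refutes it for all other parameters. Theorem 3.3 recovers those parameters under a Hölder condition in $x$.

For $s=1$, (1.5) follows quickly from the classical bound $\mathrm E\int|F^N-F|\le N^{-1/2}\int\sqrt{F(1-F)}$ (see [1]), and we claim no simplification of that special case. By Remark 2, this argument does not extend to $s\ge2$.

For general $s$, the simplest valid route known to us is the Wasserstein estimate of Fournier and Guillin [5, Theorem 1]. Its proof starts from a multiscale coupling on a cube, due to Dereich, Scheutzow and Schottstedt [2], and glues such couplings over annuli. The resulting sum over annuli, scales and cells is cut at levels depending on $N$, with separate cases according to the dimension and the moment. Short proofs exist for bounded supports. Kloeckner [11, Section 2] expands a Lipschitz function over dyadic subcubes of $[0,1]^s$ and optimizes the depth. Divol [3] uses Fourier analysis for densities on the torus that are bounded above and below.

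Our argument is closest to Kloeckner's. The difference is that we round *toward the origin* and use *all* scales $2^\ell$, $\ell\in\mathbb Z$. The central cell then drops out at every scale, and a single inequality controls both the fine scales and the tails.

## 2. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

The symbol $\|\cdot\|$ denotes the $\mathcal L_1$ norm. We use the following assumptions.

- **A.1** $g_0$ is continuous, and $|g_0(x,z)-g_0(x,z')|\le L\|z-z'\|$ for all $x\in X$ and $z,z'\in\mathbb R^s$.
- **A.2** $\xi^1,\xi^2,\dots$ are independent with law $P_F$, and $P_{F^N}$ puts mass $1/N$ at each of $\xi^1,\dots,\xi^N$.
- **A.3** Each $F_i$ has a density $f_i$.
- **A.4** For each $i$, we have $f_i>\vartheta_i>0$ on a neighbourhood $U_i$ of $k_{F_i}(\delta_i)$.
- **A.5** The function $x\mapsto\mathrm E_Fg_0(x,\xi)$ is Lipschitz on $X$, with constant $L_0$.
- **A.6** There is $\bar C$ such that, whenever $k_{G_i}(\delta_i)\in U_i$ for all $i$, the set $X_G$ is nonempty and its Hausdorff distance from $X_F$ is at most $\bar C\sum_i|k_{F_i}(\delta_i)-k_{G_i}(\delta_i)|$.

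Assumptions A.1–A.5 are those of [8], except that A.1 asks only for continuity. Assumption A.6 is relation (2.8) of [8], which is a hypothesis of the theorem there.

For $P_F$ with a finite first moment, put
$$D_N=\sup_{x\in X}|\mathrm E_{F^N}g_0(x,\xi)-\mathrm E_Fg_0(x,\xi)|.$$
Under A.1 both expectations are continuous in $x$, so $D_N$ is a finite random variable. Clearly
$$|\varphi(F^N,Y)-\varphi(F,Y)|\le D_N\quad\text{for every nonempty }Y\subset X. \tag{2.1}$$

### 2.1. Stability assertion

For $\ell\in\mathbb Z$, let $q_\ell$ round each coordinate toward zero to a multiple of $2^\ell$:
$$(q_\ell z)_i=\operatorname{sign}(z_i)\,2^\ell\lfloor2^{-\ell}|z_i|\rfloor.$$
Then $q_{\ell+1}q_\ell=q_{\ell+1}$ and $\|q_\ell z-q_{\ell+1}z\|\le s2^\ell$. For fixed $\ell$, the cells $Q_{\ell,m}=\{z:q_\ell z=2^\ell m\}$, $m\in\mathbb Z^s$, partition $\mathbb R^s$, and
$$2^\ell\|m\|\le\|z\|\quad\text{for } z\in Q_{\ell,m}. \tag{2.2}$$

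**Proposition 2.1.** If $P_F$ and $P_G$ have finite first moments and $h:\mathbb R^s\to\mathbb R$ is $L$-Lipschitz, then
$$|\mathrm E_Gh(\xi)-\mathrm E_Fh(\xi)|\le sL\sum_{\ell\in\mathbb Z}2^\ell\sum_{m\ne0}|P_G(Q_{\ell,m})-P_F(Q_{\ell,m})|.$$

*Proof.* We have $q_\ell z\to z$ as $\ell\to-\infty$, and $q_\ell z=0$ once $2^\ell>\|z\|$. Hence
$$h(z)-h(0)=\sum_{\ell\in\mathbb Z}[h(q_\ell z)-h(q_{\ell+1}z)]=\sum_{\ell\in\mathbb Z}\sum_{m\in\mathbb Z^s}c_{\ell,m}\mathbf 1_{Q_{\ell,m}}(z),$$
where $c_{\ell,m}=h(2^\ell m)-h(q_{\ell+1}(2^\ell m))$. These coefficients satisfy $c_{\ell,0}=0$ and $|c_{\ell,m}|\le sL2^\ell$. The absolute values of the terms add up to at most $sL\sum_{2^\ell\le\|z\|}2^\ell\le2sL\|z\|$. We may therefore integrate term by term against $P_G-P_F$. □

### 2.2. Empirical estimates

**Proposition 2.2.** Let A.1 and A.2 hold, let $0<\beta<1/2$, and let $\mathrm E\|\xi\|^r<\infty$. If
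$$s\beta<1<r(1-\beta), \tag{2.3}$$
then $\mathrm ED_N=O(N^{-\beta})$.

*Proof.* For a Borel set $Q$ with $P_F(Q)=p$, the nonnegative variable $P_{F^N}(Q)$ has mean $p$ and variance at most $p/N$. Thus
$$\mathrm E|P_{F^N}(Q)-p|\le\min\{2p,\sqrt{p/N}\}\le(2p)^{1-2\beta}(p/N)^{\beta}\le2N^{-\beta}p^{1-\beta}.$$
Put $p_{\ell,m}=P_F(Q_{\ell,m})$. The bound of Proposition 2.1 is the same for all $h=g_0(x,\cdot)$, so
$$\mathrm ED_N\le2sL\,N^{-\beta}\sum_{\ell\in\mathbb Z}2^\ell\sum_{m\ne0}p_{\ell,m}^{1-\beta}. \tag{2.4}$$

The series does not depend on $N$, and it suffices to show that it converges. For $s\beta<u<r(1-\beta)$, Hölder's inequality and (2.2) give
$$\sum_{m\ne0}p_{\ell,m}^{1-\beta}\le\Big(\sum_{m\ne0}p_{\ell,m}\|m\|^{\frac u{1-\beta}}\Big)^{1-\beta}\Big(\sum_{m\ne0}\|m\|^{-\frac u\beta}\Big)^{\beta}\le B_u2^{-\ell u},$$
where
$$B_u=\Big(\mathrm E\|\xi\|^{\frac u{1-\beta}}\Big)^{1-\beta}\Big(\sum_{m\ne0}\|m\|^{-\frac u\beta}\Big)^{\beta}.$$
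This constant is finite because $u/(1-\beta)<r$ and $u/\beta>s$. So the $\ell$th term of the series in (2.4) is at most $B_u2^{\ell(1-u)}$. By (2.3), we can use one fixed $u<1$ for $\ell\le0$ and one fixed $u>1$ for $\ell>0$. Both geometric series converge. □

The constraints require the standard estimate for sample quantiles (compare [12, Section 2.3]). Chebyshev's inequality is enough to prove it.

**Lemma 2.3.** Let A.2–A.4 hold and let $0<\beta<1/2$. Then $N^\beta|k_{F_i^N}(\delta_i)-k_{F_i}(\delta_i)|\to0$ in probability for each $i$.

*Proof.* Write $k=k_{F_i}(\delta_i)$ and $H(v)=P\{\xi_i\ge v\}$, and let $H_N$ be the empirical version of $H$. Since $H$ is continuous, $H(k)=\delta_i$. For small $\varepsilon>0$, A.4 gives
$$H(k-\varepsilon)\ge\delta_i+\vartheta_i\varepsilon,\qquad H(k+\varepsilon)\le\delta_i-\vartheta_i\varepsilon.$$
If $|H_N-H|<\vartheta_i\varepsilon$ at both points $k\pm\varepsilon$, then $H_N(k-\varepsilon)>\delta_i>H_N(k+\varepsilon)$. The empirical quantile then lies in $[k-\varepsilon,k+\varepsilon]$. As $\operatorname{Var}H_N(v)\le1/(4N)$, we obtain
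$$P\{|k_{F_i^N}(\delta_i)-k|>\varepsilon\}\le\frac1{2N\vartheta_i^2\varepsilon^2}.$$
Take $\varepsilon=tN^{-\beta}$ with $t>0$ arbitrary. □

## 3. MAIN RESULTS

### 3.1. Convergence rate

**Theorem 3.1.** Let A.1–A.3 and (1.3) hold with $\alpha=\min_i\alpha_i>1$. Let $t>0$ and
$$0<\beta<\min\Big\{\frac12,\ \frac1s,\ 1-\frac1\alpha\Big\}. \tag{3.1}$$
Then (1.5) holds. If A.4–A.6 hold as well, then so does (1.6). In particular, Assertion 1.1 is true whenever $\beta<1/s$, which is automatic for $s\le2$.

*Proof.* Choose $\beta'>\beta$ still satisfying (3.1), and choose $r$ with $1/(1-\beta')<r<\alpha$. By (1.3), $\mathrm E\|\xi\|^r<\infty$. Proposition 2.2 gives $\mathrm ED_N=O(N^{-\beta'})$, so $N^\beta D_N\to0$ in probability by Markov's inequality. Now (1.5) follows from (2.1).

Suppose that A.4–A.6 hold. By Lemma 2.3, with probability tending to one, each empirical quantile lies in its neighbourhood $U_i$. On this event, (2.1), A.5 and A.6 give
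$$\begin{aligned}|\varphi(F^N,X_{F^N})-\varphi(F,X_F)|&\le D_N+|\varphi(F,X_{F^N})-\varphi(F,X_F)|\\&\le D_N+L_0\bar C\sum_{i=1}^s|k_{F_i^N}(\delta_i)-k_{F_i}(\delta_i)|.\end{aligned} \tag{3.2}$$
After multiplication by $N^\beta$, every term on the right tends to zero in probability. This proves (1.6). □

This completes the proof of the valid part of Assertion 1.1. The rest of the section concerns $\beta\ge1/s$.

### 3.2. Necessity of the dimension restriction

**Theorem 3.2.** Let $s\ge1$, $t>0$ and $X=[0,1]$. Let $\xi$ be uniform on $I=[0,1]^s$, and let A.2 hold. There are a bounded, uniformly continuous objective $g_0$ and constraints (1.2) such that A.1–A.6 hold and, almost surely for every $N$,
$$X_{F^N}=X_F=X,\qquad \varphi(F,X)-\varphi(F^N,X)>tN^{-1/s}.$$
Consequently, for $\beta\ge1/s$ the probabilities in (1.5) and (1.6) equal one for all $N$, although (1.3) holds with $T=1$ and arbitrary $C$ and $\alpha_i$.

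*Proof.* Let $\mathcal K$ consist of the functions on $I$ that have integral zero and are $1$-Lipschitz for the maximum norm $\|\cdot\|_\infty$. This set is convex. By the Arzelà–Ascoli theorem, it is compact in the uniform metric.

Every nonempty compact metric space is a continuous image of the Cantor set [10, Theorem 4.18]. Take such a map onto $\mathcal K$ and extend it affinely across the gaps of the Cantor set. This gives a continuous surjection $x\mapsto h_x$ from $[0,1]$ onto $\mathcal K$. Let $\pi$ be the coordinatewise projection of $\mathbb R^s$ onto $I$, and define
$$g_0(x,z)=5t\,h_x(\pi z).$$
This function is bounded, and
$$|g_0(x,z)-g_0(x',z')|\le5t\Big(\sup_I|h_x-h_{x'}|+\|z-z'\|\Big).$$
So $g_0$ is uniformly continuous and satisfies A.1. Since $\mathrm E_Fg_0(x,\xi)=0$ for all $x$, A.5 holds and $\varphi(F,X)=0$.

Take $g_i\equiv-1$, $\delta_i=\vartheta_i=1/2$ and $U_i=(0,1)$ for $i=1,\dots,s$. Then A.3 and A.4 hold. Moreover, $X_G=X$ whenever all $k_{G_i}(\delta_i)$ are nonnegative. This gives A.6 and $X_{F^N}=X_F=X$.

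We finish with a classical volume argument (see Dudley [4]). Given sample points in $I$, put
$$d(z)=\min_{j\le N}\|z-\xi^j\|_\infty,\qquad \bar d=\int_Id(z)\,\mathrm dz.$$
The set $\{d\le\rho\}$ has volume at most $N(2\rho)^s$. Therefore
$$\bar d\ge\int_0^{N^{-1/s}/2}\big(1-N(2\rho)^s\big)\,\mathrm d\rho=\frac{s}{2(s+1)}N^{-1/s}\ge\frac14N^{-1/s}.$$
The function $d-\bar d$ belongs to $\mathcal K$, so it equals $h_x$ for some $x$. Its value at every sample point is $-\bar d$. Hence $\varphi(F^N,X)\le-5t\bar d<-tN^{-1/s}$. □

**Example.** The values $s=3$, $\beta=1/3$, $\alpha_i=8$, $\gamma_i=1/7$ satisfy (1.4), and both conclusions of Assertion 1.1 fail. Since the support is bounded, the same problem also contradicts [8, Theorem 3.2], which concerns exponential tails.

### 3.3. Objectives with a Hölder condition in the decision

The counterexample is possible because no rate is prescribed for the continuity of $g_0$ in $x$. The next assumption prescribes one.

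- **A.7** There are $L'>0$ and $\kappa\in(0,1]$ such that $|g_0(x,z)-g_0(x',z)|\le L'(1+\|z\|)\|x-x'\|^\kappa$ for all $x,x'\in X$ and $z\in\mathbb R^s$.

Under A.7, the standard symmetrization argument applies (see [13, Sections 2.2 and 2.3]). We include it for completeness.

**Theorem 3.3.** Let A.1, A.2 and A.7 hold, and let $\mathrm E\|\xi\|^2<\infty$. Then $\mathrm ED_N=O(N^{-1/2}\log N)$, and (1.5) holds for all $t>0$ and $\beta\in(0,1/2)$. If A.3–A.6 hold as well, then so does (1.6). In particular, Assertion 1.1 with A.7 added is true in every dimension.

*Proof.* Choose an $N^{-1/\kappa}$-net $Y\subset X$ with $M=O(N^{n/\kappa})$ points. By A.7, restricting the supremum in $D_N$ to $Y$ changes its expectation by at most $2L'(1+\mathrm E\|\xi\|)/N$.

Let $(\eta^j)$ be an independent copy of the sample, and let $(\sigma_j)$ be independent symmetric signs, independent of both samples. Put
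$$S_x=\sum_{j=1}^N\sigma_j[g_0(x,\xi^j)-g_0(x,\eta^j)],\qquad V=L^2\sum_{j=1}^N\|\xi^j-\eta^j\|^2.$$
Jensen's inequality and the exchangeability of each pair $(\xi^j,\eta^j)$ give
$$\mathrm ED_N\le N^{-1}\mathrm E\max_{x\in Y}|S_x|+O(1/N).$$

Write $\mathrm E_\sigma$ for expectation over the signs. By Jensen's inequality and $\cosh v\le e^{v^2/2}$, for $\lambda>0$ we have
$$\exp\Big(\lambda\,\mathrm E_\sigma\max_{x\in Y}|S_x|\Big)\le\sum_{x\in Y}\mathrm E_\sigma\big(e^{\lambda S_x}+e^{-\lambda S_x}\big)\le2Me^{\lambda^2V/2}.$$
Set $\lambda=N^{-1/2}$ and take logarithms, then expectations. Since $\mathrm EV=O(N)$,
$$\mathrm E\max_{x\in Y}|S_x|\le\sqrt N\log(2M)+\frac{\mathrm EV}{2\sqrt N}=O(\sqrt N\log N).$$

This proves the bound on $\mathrm ED_N$. Relations (1.5) and (1.6) follow as before from (2.1), (3.2) and Lemma 2.3. Finally, (1.3) and (1.4) imply $\mathrm E\|\xi\|^2<\infty$, because $\alpha>2$. □

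## 4. APPLICATION TO PORTFOLIO SELECTION

The portfolio problems of [8, Section 4] need no dimension restriction when the returns have finite variance. Let $s=n$, $X=\{x\ge0:\sum_ix_i\le1\}$, $K>0$ and $\mu_G=\mathrm E_G\xi$. Let $\psi(v)$ be $|v|$, $\max\{v,0\}$ or $\max\{-v,0\}$. The problem is:

Find
$$\Phi(G)=\max_{x\in X}\big[x^\top\mu_G-K\,\mathrm E_G\psi\big(x^\top(\xi-\mu_G)\big)\big].$$

**Corollary 4.1.** If A.2 holds and $\mathrm E\|\xi\|^2<\infty$, then $N^\beta|\Phi(F^N)-\Phi(F)|\to0$ in probability for every $\beta\in(0,1/2)$.

*Proof.* The function $g_0(x,z)=-x^\top z+K\psi(x^\top(z-\mu_F))$ satisfies A.1 and A.7. Since $\psi$ is $1$-Lipschitz,
$$|\Phi(F^N)-\Phi(F)|\le D_N+K\|\mu_{F^N}-\mu_F\|.$$
Theorem 3.3 controls the first term, and the second has expectation $O(N^{-1/2})$. □

## 5. DISCUSSION

The proof of the convergence rate consists of Propositions 2.1 and 2.2, with Lemma 2.3 added for the constraints. Unlike the argument of [8], it needs no truncation, no exponential inequality and no auxiliary exponents $\gamma_i$. It also covers $1<\alpha\le2$, where the variance may be infinite and (1.4) has no solution.

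The estimate in Proposition 2.2 is not new, since it follows from [5, Theorem 1]. That theorem also treats endpoint rates and other transport costs, which are not needed here. Several ingredients of our proof have precedents:

- The bound $\min\{2p,\sqrt{p/N}\}$ is used in [5].
- The dyadic expansion of a test function on a cube is in [11].
- The weighted Hölder step is a discrete relative of Carlson's inequality, which plays a similar role in Horowitz and Karandikar [6].

The simplification comes from the two-sided expansion of Proposition 2.1 and from extracting the factor $N^{-\beta}$ in each cell before summing. Together they remove the couplings, the annuli, the cut-off levels and the case distinctions in the dimension. The two inequalities in (2.3) make the two ends of one series converge: the dimension governs the small scales and the moment governs the large ones.
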